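# Where do the switching rates come from? A short proof of Schlag's double sampling theorem in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag [3] states that a rule for learning from two observed individuals is improving if and only if it is imitating and its net switching probabilities are generated by nonnegative switching rates. We replace the case analysis in his proof by one division of polynomials. With rates indexed by multisets of actions, we prove the 'if' statement in general and the full equivalence for two actions. For three or more actions the printed 'only if' statement is false. We show that it holds for precisely those improving rules that meet a symmetry condition and a sign condition, and that neither condition can be dropped.

JEL classification numbers: C72, C79.

Keywords: social learning, multi-armed bandit, imitation, improving rule, double sampling, switching rate.

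## 1 Introduction

In this paper we return to the main theorem of Schlag [3, Theorem 1]. In his model the members of a finite population play a multi-armed bandit. Each revises her action after seeing the actions and payoffs of two others. A rule of revision is *improving* if its use by everyone never lowers the expected average payoff. The theorem asserts that the improving rules are the imitating rules whose net probability of leaving an action has the form

$$\tfrac12\sigma(z)(y-x)+\tfrac12\sigma(y)(z-x),\qquad \sigma\ge 0,$$

where $x$ is the individual's own payoff and $y,z$ are the observed payoffs.

This statement cannot be proved as printed, since it is false when there are more than two actions. We prove the following for every population size $N\ge3$ and every symmetric sampling procedure, allowing $\sigma$ to depend on the multiset of the three actions involved:

i) imitating rules of the stated form are improving,

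ii) improving rules are imitating, and have the stated form whenever only two actions are involved, and

iii) when three different actions are involved, an improving rule has the stated form if and only if its net switching is symmetric in $y,z$ and, for $y=z$, is never directed towards the lower payoff.

The two conditions in iii) are evident consequences of the formula. Our proof therefore covers every rule for which the printed equivalence is true. We do not classify the remaining improving rules.

The difficulty lies in deriving the formula. Schlag tests a rule against payoff distributions with one, two and three atoms, chosen according to the order of $x,y,z$. He computes some of the orders and leaves the others to the reader. The endpoints of the payoff interval and the payoff zero get separate treatment, and the argument is written for sampling in which any three individuals can meet.

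We need none of these distinctions. Let one individual draw her payoff from $P$ and two others from $Q$. Expected net switching is a polynomial of degree at most one in $P$ and at most two in $Q$. It vanishes when the two means agree, so it is divisible by their difference. The quotient is then an affine function of $Q$ alone, and this function is $\sigma$.

Several ingredients are taken from Schlag [3, 4]: the accounting by net switching, the sum of squares behind i), the argument that improving rules imitate, and the use of states in which one action has a single user. Casalaina-Martin, Frongillo, Morgan and Waggoner [1] treat expectations over repeated observations as polynomials, and use their zero sets and degrees to obtain lower bounds in property elicitation. The linear counterpart of our division step is known as Osband's principle (see Dimitriadis, Fissler and Ziegel [2]). No result of these papers is assumed below. The only earlier proof we know of is the one in [3], and our comments refer to that discussion paper. Of the later journal article [5] we have seen only the abstract, which concerns an infinite population.

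Section two sets up the model. Section three contains the counterexamples. In Section four we state the corrected theorem, and the Appendix contains its proof.

## 2 The Setting

There are a population $W$ of $N\ge3$ individuals, a set of actions $A=\{1,\dots,n\}$ with $n\ge2$, and a payoff interval $I=[\alpha,\omega]$ with $\alpha<\omega$. By a *distribution* we mean a probability distribution on $I$ with finite support. Its mean is denoted by $m(\cdot)$. When distributions appear as arguments of a function of payoffs, we take the expectation over independent draws. For example,

$$h(P,Q,Q)=\sum_{x,y,z}h(x,y,z)P(x)Q(y)Q(z).$$

A *bandit* assigns to each action $i$ a distribution $P_i$, with mean $\pi_i$. A *state* $s$ assigns an action to each individual. Payoffs are drawn independently.

A *group* is a set of three individuals. Sampling is *symmetric*: each group $T$ has a weight $w(T)\ge0$, which is the probability that any given member of $T$ samples the other two. Thus $\sum_{T\ni c}w(T)=1$ for each $c\in W$. The *type* of a group is the multiset $\{i,j,k\}$ of its members' actions. A type is *mixed* if it contains at least two different actions.

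A *rule* $F$ gives the probability $F(i,x,\{j,y,k,z\})_r$ of choosing $r$ next, for an individual who received $x$ from action $i$ and saw $j$ yield $y$ and $k$ yield $z$. The two observations are unordered. The rule is *imitating* if this probability is zero for $r\notin\{i,j,k\}$.

The *gain* from a move from $i$ to $r$ is $\pi_r-\pi_i$. Let $G_T$ be the sum of the expected gains of the members of $T$ when each samples the other two. Schlag's *expected improvement* $EIP_F(s)$ is the expected gain of a uniformly chosen individual. Collecting its terms by groups gives

$$N\cdot EIP_F(s)=\sum_T w(T)\,G_T. \tag{1}$$

The rule is *improving* if $EIP_F(s)\ge0$ for all states and all bandits.

For $i\notin\{j,k\}$, define the *net switching* out of $i$ by

$$g_{ijk}(x,y,z)=1-F(i,x,\{j,y,k,z\})_i-F(j,y,\{i,x,k,z\})_i-F(k,z,\{i,x,j,y\})_i .$$

This is the left hand side of equation (1) in [3]. It is the expected decrease in the number of group members using $i$. Notice that $g_{ijk}(x,y,z)=g_{ikj}(x,z,y)$.

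Let $F$ be imitating and let $T$ have type $\{i,j,k\}$. If $\pi_i=\pi_j=\pi_k$ then $G_T=0$. If $i\notin\{j,k\}$ and $\pi_j=\pi_k$, only moves into and out of $i$ matter, so

$$G_T=(\pi_j-\pi_i)\,g_{ijk}(P_i,P_j,P_k). \tag{2}$$

If $i,j,k$ are distinct then, since all three members keep to these actions,

$$g_{ijk}(x,y,z)+g_{jki}(y,z,x)+g_{kij}(z,x,y)=0, \tag{3}$$

$$G_T=-\pi_i\,g_{ijk}(P_i,P_j,P_k)-\pi_j\,g_{jki}(P_j,P_k,P_i)-\pi_k\,g_{kij}(P_k,P_i,P_j). \tag{4}$$

For $\sigma:I\to\mathbb R$ put

$$L_\sigma(x,y,z)=\tfrac12\sigma(z)(y-x)+\tfrac12\sigma(y)(z-x).$$

We say that $F$ has *switching rate* $\sigma$ on a mixed type if $g_{ijk}=L_\sigma$ for every listing $\{i,j,k\}$ of this type with $i\notin\{j,k\}$. There is at most one such $\sigma$, because $L_\sigma(x,y,y)=\sigma(y)(y-x)$. In these terms, Theorem 1 of [3] reads:

> $(*)$ $F$ is improving if and only if $F$ is imitating and has a nonnegative switching rate on every mixed type.

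## 3 Examples

The following rules show how far $(*)$ can hold. They play no part in the proof. Normalize $I=[0,1]$ and write $[t]_+=\max\{t,0\}$.

**Example 1 (a switching rate need not exist).** Let $n\ge3$, with any $N$ and any symmetric sampling. Fix numbers $b_{ij}=b_{ji}\in(0,1]$. An individual with action $i$ and payoff $x$ selects one of her two observations by a fair coin. If it shows action $j$ and payoff $y$, she adopts $j$ with probability $b_{ij}[y-x]_+$ and otherwise keeps $i$.

Since $[y-x]_+-[x-y]_+=y-x$, each pair of group members with actions $i$ and $j$ contributes $\frac12b_{ij}(\pi_j-\pi_i)^2$ to $G_T$. Hence the rule is improving. Its net switching is

$$g_{ijk}(x,y,z)=\tfrac12b_{ij}(y-x)+\tfrac12b_{ik}(z-x).$$

For $b_{12}=1$ and $b_{13}=\frac12$ we get $g_{123}(0,1,0)=\frac12$ and $g_{123}(0,0,1)=\frac14$. But every $L_\sigma$ is symmetric in $y$ and $z$. So $(*)$ is false whenever $n\ge3$.

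When all $b_{ij}$ equal 1, the construction gives Schlag's proportional imitation rule $F^p$, which has rate 1 on every mixed type.

**Example 2 (a switching rate can be negative).** Let $n=3$ and $N=4$, and give all groups equal weight. An individual follows $F^p$ unless her group has type $\{1,2,3\}$. In that case she selects an observation by a fair coin and adopts its action with probability $\frac13[x-y]_+$. The rate on $\{1,2,3\}$ is $-\frac13$.

In states with at most two actions the rule acts as $F^p$. Up to relabeling, the only other state is $(1,1,2,3)$. With $u=\pi_2-\pi_1$ and $v=\pi_3-\pi_1$, its four groups have total gain

$$u^2+v^2-\tfrac13\left[u^2+v^2+(u-v)^2\right]=\tfrac13(u+v)^2\ge0 .$$

Hence the rule is improving.

**Example 3 (types must be multisets).** Let $n=2$. Follow $F^p$ in groups of type $\{1,2,2\}$ and never switch otherwise. This rule is improving, with rate 1 on $\{1,2,2\}$ and rate 0 on $\{1,1,2\}$. So although the statement in [3] speaks of subsets $\{i,j,k\}$, multiplicities have to be counted, as we do throughout.

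## 4 Characterization of the Rules

For distinct actions $i,j,k$, consider the following symmetry and sign conditions:

$$g_{ijk}(x,y,z)=g_{ijk}(x,z,y)\quad\text{for all }x,y,z\in I, \tag{S}$$

$$(y-x)\,g_{ijk}(x,y,y)\ge0\quad\text{for all }x,y\in I. \tag{M}$$

A condition holds *on a type* if it holds for every listing of that type.

**Theorem 1** *Let $n\ge2$ and $N\ge3$, and let sampling be symmetric.*

*i) If $F$ is imitating and has a nonnegative switching rate on every mixed type, then $F$ is improving.*

*ii) If $F$ is improving, then $F$ is imitating and has a nonnegative switching rate on every type with exactly two different actions.*

*iii) If $F$ is improving, then $F$ has a switching rate on a type with three different actions if and only if (S) holds on this type. This rate is nonnegative if and only if (M) holds on the type, which is always the case when $N=3$.*

**Proof.** (in the Appendix)

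Example 1 satisfies (M) but not (S), and Example 2 satisfies (S) but not (M). So neither condition can be omitted. The examples also show where the proof in [3] breaks down. Its equation (13) merges two cross terms, using a symmetry in $y,z$ that is automatic for $j=k$. The same argument is later invoked for $j\ne k$. There the symmetry can fail, and groups of other types can offset a negative rate.

Call a rule *neutral* if it is unchanged by every relabeling of the actions.

**Corollary 2** *The equivalence $(*)$ holds*

*a) for all rules, if $n=2$,*

*b) for all rules that satisfy (S) and (M) on the types with three different actions, and*

*c) for all neutral rules, if $N=3$, or if 'improving' is taken to mean improving for every $N\ge3$ and every symmetric sampling procedure.*

**Proof.** Parts a) and b) are immediate from Theorem 1. For a neutral rule, exchanging the labels $j$ and $k$ gives $g_{ijk}(x,y,z)=g_{ikj}(x,y,z)=g_{ijk}(x,z,y)$, which is (S). So in c) the 'only if' statement follows from ii) and iii) with $N=3$, and the 'if' statement follows from i). ■

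Schlag's adjusted proportional imitation rule has nonnegative switching rates, so it is improving by i). The proof of its optimality [3, Theorem 2] assigns switching rates to the improving rules it is compared with. Theorem 1 justifies this step for $n=2$, and for larger $n$ among rules satisfying (S) and (M). We make no further claim about that theorem.

## References

[1] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner, Multi-Observation Elicitation, *Proc. Conference on Learning Theory* (2017), arXiv:1706.01394.

[2] T. Dimitriadis, T. Fissler and J. Ziegel, Osband's Principle for Identification Functions, *Statistical Papers* (2023), arXiv:2208.07685.

[3] K. H. Schlag, "Which One Should I Imitate?", University of Bonn, Disc. Paper **B-365**, Bonn, 1996.

[4] K. H. Schlag, "Why Imitate, and if so, How? A Bounded Rational Approach to Multi-Armed Bandits", University of Bonn, Disc. Paper **B-361**, Bonn, 1996.

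[5] K. H. Schlag, Which One Should I Imitate?, *J. Math. Econ.* **31** (1999), 493-522.

## A The Proof of Theorem 1

For $h:I^3\to\mathbb R$ write $\bar h(x,y,z)=\frac12[h(x,y,z)+h(x,z,y)]$.

**Lemma 3** *If $\big(m(Q)-m(P)\big)\,h(P,Q,Q)\ge0$ for all distributions $P$ and $Q$, then $\bar h=L_\sigma$ for some $\sigma\ge0$.*

**Proof.** Fix a finite set $X\subset I$ containing $\alpha$ and $\omega$. Describe distributions $P,Q$ on $X$ by their probabilities on $X\setminus\{\alpha\}$, so that the pairs with full support form an open subset of a Euclidean space. In these coordinates $H=h(P,Q,Q)$ is a polynomial of degree at most one in $P$ and at most two in $Q$. The function $\ell=m(Q)-m(P)$ is affine, of degree exactly one in each of $P$ and $Q$.

Consider a pair with full support at which $\ell=0$. Arbitrarily close to it $\ell$ takes both signs, so $\ell H\ge0$ forces $H=0$ at this pair. Such pairs form a relatively open subset of the hyperplane $\ell=0$, and this subset is nonempty (take $P=Q$ uniform). Hence $H$ vanishes on the whole hyperplane. Taking $\ell$ as one of the coordinates, we see that $\ell$ divides $H$.

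Degrees add under multiplication, so the quotient is independent of $P$ and affine in $Q$. It is therefore the expectation under $Q$ of some $\sigma:X\to\mathbb R$:

$$h(P,Q,Q)=\big(m(Q)-m(P)\big)\,\sigma(Q). \tag{5}$$

Point masses give $h(x,y,y)=(y-x)\sigma(y)$. Choosing $x\in\{\alpha,\omega\}$ with $x\ne y$ shows that $\sigma(y)$ is nonnegative and does not depend on $X$. Thus $\sigma$ is defined on all of $I$, and (5) holds for all distributions.

Finally, let $P$ be the point mass at $x$ and let $Q$ be the average of the point masses at $y$ and $z$. Four times (5) reads

$$h(x,y,y)+h(x,z,z)+2\bar h(x,y,z)=\big[(y-x)+(z-x)\big]\big[\sigma(y)+\sigma(z)\big].$$

Cancelling $(y-x)\sigma(y)$ and $(z-x)\sigma(z)$ leaves $\bar h=L_\sigma$. ■

**Proof of Theorem 1.** *Part i).* By (1) it suffices to show that $G_T\ge0$ for each group of mixed type. Let $\sigma$ be the rate on this type. For type $\{i,j,j\}$, (2) gives $G_T=\sigma(P_j)(\pi_j-\pi_i)^2$. For distinct $i,j,k$, substitute $L_\sigma$ into (4). The coefficient of $\sigma(P_k)$ is

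$$-\tfrac12\pi_i(\pi_j-\pi_i)-\tfrac12\pi_j(\pi_i-\pi_j)=\tfrac12(\pi_i-\pi_j)^2,$$

and the other two coefficients follow by cyclic permutation. Hence

$$G_T=\tfrac12\left[\sigma(P_k)(\pi_i-\pi_j)^2+\sigma(P_i)(\pi_j-\pi_k)^2+\sigma(P_j)(\pi_k-\pi_i)^2\right]\ge0 .$$

*Part ii).* From now on let $F$ be improving. Fix a group $\{c,d,e\}$ of positive weight, and let $\lambda\in(0,1]$ be the total weight of the groups containing both $c$ and $e$. Given actions $i,j,k$, let $s$ be the state in which $c$ uses $i$, $e$ uses $k$ and everyone else uses $j$.

Suppose that $F(i,x,\{j,y,k,z\})_r>0$ for some $r\notin\{i,j,k\}$. Give each of $i,j,k$ the uniform distribution on the set $\{x,y,z,\omega\}$, and let every other action pay $\alpha$. In state $s$ no move has a positive gain, while with positive probability $c$ moves to $r$ and loses. This is a contradiction, so $F$ is imitating.

Now let $i\notin\{j,k\}$, and take $P_i=P$ and $P_j=P_k=Q$ for arbitrary distributions $P,Q$. In state $s$, groups without $c$ have gain zero. Groups containing $c$ and $e$ have type $\{i,j,k\}$. The other groups containing $c$ have type $\{i,j,j\}$ and total weight $1-\lambda$. By (1) and (2),

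$$0\le N\cdot EIP_F(s)=\big(m(Q)-m(P)\big)\,\big[(1-\lambda)g_{ijj}+\lambda g_{ijk}\big](P,Q,Q).$$

Since $\bar g_{ijj}=g_{ijj}$, Lemma 3 yields

$$(1-\lambda)\,g_{ijj}+\lambda\,\bar g_{ijk}=L_\sigma\quad\text{for some }\sigma\ge0. \tag{6}$$

For $k=j$ this says $g_{ijj}=L_\sigma$, which proves ii).

*Part iii).* Let $i,j,k$ be distinct. Condition (S) is necessary for a rate to exist, because every $L_\sigma$ is symmetric in $y,z$.

For the converse, note that $L_\sigma$ is linear in $\sigma$. So (6) and part ii) give $\bar g_{ijk}=\bar g_{ikj}=L_{\sigma_i}$ for some $\sigma_i:I\to\mathbb R$. Define $\sigma_j$ and $\sigma_k$ in the same way. Under (S) the bars can be removed, and (3) with $z=y$ becomes

$$(y-x)\left[\sigma_i(y)-\tfrac12\sigma_j(y)-\tfrac12\sigma_k(y)\right]=0 .$$

Choosing $x\ne y$, we obtain $3\sigma_i=\sigma_i+\sigma_j+\sigma_k$. The same holds with $\sigma_j$ or $\sigma_k$ on the left. So the three functions coincide, and their common value $\sigma$ is a switching rate on $\{i,j,k\}$.

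Since $(y-x)\,g_{ijk}(x,y,y)=\sigma(y)(y-x)^2$, this rate is nonnegative exactly when (M) holds. If $N=3$ then $\lambda=1$, and (6) with $z=y$ gives (M). ■
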